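\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\Large\bf The Largest Bulk Hole in the Quaternion and Real Ginibre Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the position and the limiting distribution of the largest disc free of eigenvalues in the quaternion real ($\beta=4$) and real ($\beta=1$) Ginibre ensembles. The non-Hermiticity parameter $\tau\in[0,1)$ is fixed, the number $n$ of eigenvalues is even, and the centre ranges over a symmetric convex window in the bulk. For $\beta=4$ the centre lies exactly on the real axis with probability tending to one. It is asymptotically uniform there, and the radius has Gumbel fluctuations. For $\beta=1$ the largest hole avoids the axis and follows the same law as in the complex ensemble ($\beta=2$), with centres taken in the upper half of the window. As $n\to\infty$, the area of the largest hole at $\beta=4$ exceeds that at $\beta=1,2$ by precisely the mean area per eigenvalue. Holes on and off the axis are equally competitive in the first two orders of the large gap expansion, so the outcome is decided by its third, linear term.
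\end{abstract}

\section{Introduction}

The three ensembles of Ginibre \cite{Gin} have the same local correlations in the bulk, away from the real axis. Among their $n$ eigenvalues only about $\sqrt n$ are close enough to the axis to feel the symmetry class. We show that this small fraction nevertheless decides where the largest hole in the spectrum is found, and how large it is.

The probability that a given disc of radius $r$ about the origin is empty is a product of incomplete exponentials, both for $\beta=2$ \cite{GHS} and for $\beta=4$ \cite{Mehta}. For $\beta=2$ its expansion in $x=r^2$ is due to Forrester \cite{F92}. It has since been carried to the constant term \cite{Ch,Mo}, and other shapes were treated to leading order in \cite{AR}. Akemann, Phillips and Shifrin \cite{APS} compared the two symmetry classes. They found that the exponent for $\beta=4$ is half of that for $\beta=2$ in the orders $x^2$ and $x\log x$, with an extra $-x/4$ in the third order. They left $\beta=1$ open.

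Extreme gaps are well understood for the circular and Gaussian unitary ensembles \cite{BB,FW}. In two dimensions, the leading order of the largest empty cap is known for the spherical ensemble \cite{AZ}. For the complex Ginibre ensemble, Lopatto and Otto \cite{LO} found the leading order of the largest nearest-neighbour distance in the bulk, and Moreillon \cite{Mo} proved its Gumbel law. These two papers are the closest to ours. They rest on negative association and on couplings with Palm measures, which are tools for determinantal processes. We know of no corresponding result for the Pfaffian classes $\beta=1,4$.

For these classes there is a competition. At density $1/\pi$ a disc far from the axis is empty with probability about $e^{-r^4/4}$, and it can be placed in about $n$ ways. A disc with real centre is its own mirror image. It is empty with probability about $e^{-r^4/8}$, but it can be placed in only about $\sqrt n$ ways. Both counts give $r^4\sim4\log n$, and the order $x\log x$ does not separate them either. The term $-x/4$ of \cite{APS} does, in favour of the axis. We will see that for $\beta=1$ the linear term works in the opposite direction.

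To make this a proof we must control discs at every height above the axis, where no product formula is available. We do so through inequalities that bound Pfaffian gap probabilities by determinantal ones. For $\beta=1$ we also need a bound that resolves the linear term, and we obtain it by multiplying the skew moment matrices for $\beta=1$ and $\beta=4$. The step from fixed to variable centres counts extreme points of the set of admissible centres, an idea borrowed from the theory of Poisson coverage \cite{Hall,Jan}.

Section \ref{def} defines the ensembles and states the theorems. Section \ref{corr} gives exponentially accurate approximations of the bulk correlations. The estimates for gap probabilities are derived in Section \ref{gap} and applied to the largest hole in Section \ref{hole}. We conclude in Section \ref{conc}, and two appendices contain elementary bounds.

\section{Definitions and results}\label{def}

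\subsection{Ginibre ensembles and gap probabilities}

Throughout, $n$ is even and $\tau\in[0,1)$ is fixed. Let $\Phi$ be an $n\times n$ matrix which is real ($\beta=1$), complex ($\beta=2$), or the complex representation of a quaternion real matrix of size $n/2$ ($\beta=4$). Its density is proportional to
\begin{equation}
\exp\Big[-c_\beta\Tr\Big(\Phi^\dagger\Phi-\frac\tau2(\Phi^2+\Phi^{\dagger\,2})\Big)\Big],\qquad c_1=c_4=\tfrac12,\quad c_2=1 .
\end{equation}
We write $z=\xi+iy$, $dA=d^2z/\pi$, and $D(a,r)$ for the open disc with centre $a$ and radius $r$. For large $n$ the eigenvalues fill $\sqrt n\,\cS$ with density $1/\pi$, where
\begin{equation}
\cS=\{\gamma^2\xi^2+\gamma^{-2}y^2<1\},\qquad \gamma=\sqrt{(1-\tau)/(1+\tau)} .
\end{equation}
A set is called symmetric if it is invariant under complex conjugation. For $\beta=1,4$ the spectrum is symmetric.

Let $E_n^{(\beta)}(\Omega)$ be the probability that $\Omega$ contains no eigenvalue, real or complex. For bounded $\Omega$ it has a limit $E^{(\beta)}(\Omega)$ which does not depend on $\tau$, see Section \ref{limit}. We abbreviate $E^{(\beta)}(r)=E^{(\beta)}(D(0,r))$. With
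\begin{equation}
x=r^2,\qquad t_j=e^{-x}\frac{x^j}{j!},\qquad g_j=\sum_{i=0}^jt_i,\qquad f_j=\frac{t_j}{g_j},
\end{equation}
the known results \cite{GHS,Mehta,APS} read
\begin{equation}\label{prod}
E^{(2)}(r)=\prod_{j\ge0}g_j,\qquad E^{(4)}(r)=\prod_{j\ge0}g_{2j+1}.
\end{equation}
By \cite{F92}, or \cite[eq.~(39)]{Mo},
\begin{equation}\label{forr}
-\log E^{(2)}(r)=\frac{x^2}4+\frac{x\log x}2+\Big(\frac{\log2\pi}2-1\Big)x+O(\sqrt x).
\end{equation}

\subsection{Statement of results}

Fix a compact, convex, symmetric set $B\subset\cS$ with non-empty interior. Let $B_+=B\cap\{y\ge0\}$, with area $|B_+|$, and $B_0=B\cap\R$, with length $|B_0|$. The radius of the largest hole is
\begin{equation}
R_n=\max_{a\in\sqrt nB_+}\operatorname{dist}(a,\operatorname{spec}\Phi),
\end{equation}
and $a_n$ denotes any maximiser. For $\beta=1,4$ this is also the maximum over all of $\sqrt nB$. For large $n$ let $r_n$ and $r_n^*$ be the largest solutions of
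\begin{equation}\label{scales}
\frac{n|B_+|}{4\pi}\,r_n^6\,E^{(2)}(r_n)=1,\qquad
\frac{\sqrt n\,|B_0|}{2\pi}\,(r_n^*)^3E^{(4)}(r_n^*)=1 .
\end{equation}
Let $\mathsf G$ be a standard Gumbel variable, $\PP(\mathsf G\le u)=\exp(-e^{-u})$.

\begin{theorem}[$\beta=4$]\label{T4}
For the quaternion real ensemble, as $n\to\infty$:

i) With probability tending to one, every maximiser $a_n$ is real.

ii) With $\mathsf U$ uniform on $B_0$ and independent of $\mathsf G$, we have in distribution
\begin{equation}
\boxed{\ \Big(\frac{a_n}{\sqrt n},\ \frac{(r_n^*)^3}{2}\,(R_n-r_n^*)\Big)\longrightarrow(\mathsf U,\mathsf G).\ }
\end{equation}
\end{theorem}

\begin{theorem}[$\beta=1$]\label{T1}
For the real ensemble, as $n\to\infty$ through even values:

i) For every $\varepsilon>0$, with probability tending to one, no disc with centre in $\sqrt nB_0$ and squared radius $r_n^2-1+\varepsilon$ is empty.

ii) With $\mathsf U$ uniform on $B_+$ and independent of $\mathsf G$, we have in distribution
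\begin{equation}
\boxed{\ \Big(\frac{a_n}{\sqrt n},\ r_n^3\,(R_n-r_n)\Big)\longrightarrow(\mathsf U,\mathsf G).\ }
\end{equation}
Statement ii) also holds for $\beta=2$, which serves as our benchmark.
\end{theorem}

\begin{corollary}\label{cor}
In the same setting, in probability,
\begin{equation}
\boxed{\ R_n^2-\Big(2\sqrt{\log n}-\tfrac12\log\log n-\log4\pi\Big)\longrightarrow
\begin{cases}2,&\beta=1,2,\\ 3,&\beta=4.\end{cases}\ }
\end{equation}
\end{corollary}

The areas $\pi R_n^2$ thus differ by $\pi$, the area per eigenvalue. Their fluctuations are only of order $(\log n)^{-1/2}$, so the size of the largest hole of a single large matrix distinguishes $\beta=4$ from the other two classes.

In the proofs $r$ is large, and $c,C>0$ are constants independent of $r$ and $n$.

\section{Correlation functions in the bulk}\label{corr}

\subsection{Finite $n$}

We work in the Fock space of functions $\psi=p(z)e^{-|z|^2/2}\in L^2(dA)$ with $p$ entire. Its inner product is $\langle\psi,\varphi\rangle=\int\psi\bar\varphi\,dA$, and its reproducing kernel is $K(z,w)=e^{z\bar w-|z|^2/2-|w|^2/2}$. An orthonormal basis is given in terms of monic Hermite polynomials \cite{FKS} by
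\begin{equation}
\psi_k(z)=(1-\tau^2)^{1/4}\frac{\tau^{k/2}}{\sqrt{k!}}\,He_k\Big(z\sqrt{\tfrac{1-\tau^2}\tau}\Big)e^{\tau z^2/2-|z|^2/2}.
\end{equation}
At $\tau=0$ this means $z^ke^{-|z|^2/2}/\sqrt{k!}$. The operator $A:p\mapsto zp-p'$ satisfies
\begin{equation}
\langle A\psi,\varphi\rangle=\langle2iy\,\psi,\varphi\rangle,\qquad
A\psi_k=\gamma\big(\sqrt{k+1}\,\psi_{k+1}-\sqrt k\,\psi_{k-1}\big).
\end{equation}
Let $A_n$ be its compression to the span of $\psi_0,\dots,\psi_{n-1}$.

Consider any antisymmetric tridiagonal matrix of even size whose $(j,j-1)$ entries are $0<\alpha_1\le\alpha_2\le\dots$. By back substitution, the non-zero entries of its inverse above the diagonal are in the positions $(2l,2k+1)$ with $l\le k$. They equal
\begin{equation}\label{inv}
b_{lk}=\frac1{\alpha_{2k+1}}\prod_{i=l+1}^k\frac{\alpha_{2i}}{\alpha_{2i-1}}\ \le\ \frac1{\alpha_1},
\end{equation}
whatever the size of the matrix. The inequality follows from $\alpha_{2i}\le\alpha_{2i+1}$.

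For $\beta=2$ the eigenvalues are determinantal with kernel $\sum_{k<n}\psi_k(z)\overline{\psi_k(w)}$, and $E_n^{(2)}(\Omega)$ is the Gram determinant of the $\psi_k$, $k<n$, on $\C\setminus\Omega$. For the other two classes put
\begin{equation}
\omega(y)=\sqrt{2\pi}\,\sgn(y)\,e^{2y^2}\operatorname{erfc}(\sqrt2|y|).
\end{equation}
This function is bounded, $0\le y\omega\le1$, and $y\omega=1+O(y^{-2})$. For symmetric $\Omega$ define the skew forms
\begin{align}
\Lambda_4^\Omega(\varphi,\psi)&=\int_{\C\setminus\Omega}2iy\,\varphi(\bar z)\psi(z)\,dA,\\
\Lambda_1^\Omega(\varphi,\psi)&=\int_{\C\setminus\Omega}\frac{\omega(y)}{2i}\varphi(\bar z)\psi(z)\,dA
+\frac1{2\sqrt{2\pi}}\iint_{(\R\setminus\Omega)^2}\sgn(s'-s)\varphi(s)\psi(s')\,ds\,ds' .\label{L1}
\end{align}
We use the same symbols for their $n\times n$ matrices in the basis $\psi_k$, and we omit $\Omega$ when it is empty. The Pfaffian formulae of \cite{Kan,APS} for $\beta=4$ and of \cite{Sin,FN} for $\beta=1$ give
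\begin{equation}\label{pf}
E_n^{(\beta)}(\Omega)^2=\det\Lambda_\beta^\Omega\big/\det\Lambda_\beta .
\end{equation}

Clearly $\Lambda_4=A_n$. It is also known that $\Lambda_1=A_n^{-1}$ \cite{FN,SW}. We include a derivation, because we need the identity behind it. Since $\omega'=4y\omega-4+2\sqrt{2\pi}\,\delta(y)$, integration by parts gives for rapidly decaying $\varphi,\psi$
\begin{equation}\label{ibp}
\frac1{2i}\langle\omega A\psi,\varphi\rangle=\int\Big(y\omega-\frac{\omega'}4\Big)\psi\bar\varphi\,dA
=\langle\psi,\varphi\rangle-\frac1{\sqrt{2\pi}}\int_\R\psi\bar\varphi\,ds .
\end{equation}
On the real line $A\psi=-\psi'$, so the double integral in eq.~\eqref{L1} cancels the last term, and $\Lambda_1(\psi_j,A\psi_k)=\delta_{jk}$. Both matrices couple only indices of opposite parity. For even $k<n$ we have $A\psi_k=A_n\psi_k$, which identifies one block of $\Lambda_1$. Antisymmetry gives the other.

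The pre-kernels are $\kappa_{\beta,n}(z,w)=\sum_{j,k<n}(\Lambda_\beta^{-1})_{jk}\psi_j(z)\psi_k(w)$. By \cite{Kan,BS,FN}, the correlation functions of the eigenvalues in the upper half-plane, with respect to $dA$, are
\begin{equation}\label{rho}
\rho_k=\prod_{j=1}^kw_\beta(y_j)\ \Pf\big[\kappa_{\beta,n}(\zeta_i,\zeta_j)\big]_{i,j=1}^{2k},\qquad w_4=2iy,\quad w_1=\frac\omega{2i},
\end{equation}
where $\zeta=(z_1,\bar z_1,\dots,z_k,\bar z_k)$. We always absorb the factors $\sqrt{|w_\beta|}$ into the entries of the Pfaffian. For $\beta=1$ the correlations involving real points $s$ are Pfaffians too \cite{BS,FN}. Up to constant factors, evaluation at $\bar z$ is then replaced by integration against $\sgn(\cdot-s)$ over $\R$, and a multiple of $\sgn(s-s')$ is added to the entries that are integrated twice.

\subsection{The large-$n$ limit}\label{limit}

Our events have probabilities as small as $e^{-Cr^4}$, so we need quantitative convergence. A \emph{patch} is a union of a bounded number of discs of radius at most $2r$.

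\begin{lemma}\label{tv}
Suppose that two determinantal or Pfaffian point processes on a patch have kernels whose entries are bounded by a constant and differ by at most $\epsilon$. Then their laws differ by at most $\epsilon e^{Cr^4}$ in total variation.
\end{lemma}

\begin{proof}
Writing the Janossy densities by inclusion and exclusion bounds the distance by $\sum_k\frac{2^k}{k!}\int|\rho_k-\rho_k'|$. Hadamard's inequality gives $|\rho_k-\rho'_k|\le\epsilon C^kk^{k/2}$, and the patch has measure $O(r^2)$.
\end{proof}

\begin{lemma}\label{loc}
The eigenvalues converge to a point process $X_\beta$, with law $\PP_\beta$, which does not depend on $\tau$. It is invariant under real translations, and for $\beta=2$ under all rigid motions.

i) Let $B'\subset\cS$ be compact. On any patch in $\sqrt nB'$ the law of the eigenvalues is within $e^{-cn+Cr^4}$ of $\PP_\beta$ in total variation.

ii) Take a bounded number of patches at mutual distance at least $r^3/2$. For $\beta=4$ assume that they lie in vertical strips with this separation. For $\beta=1$ assume that they lie in the open upper half-plane. Then the restrictions of $X_\beta$ to the patches are independent up to $O(e^{-r^5})$ in total variation.
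\end{lemma}

\begin{proof}
For $\lambda>0$ with $\lambda\tau<1$, Mehler's formula gives
\begin{equation}
\sum_k\lambda^k|\psi_k(z)|^2=\sqrt{\frac{1-\tau^2}{1-\lambda^2\tau^2}}\,
\exp\Big[(\lambda-1)\Big(\frac{(1-\tau)\xi^2}{1+\lambda\tau}+\frac{(1+\tau)y^2}{1-\lambda\tau}\Big)\Big].
\end{equation}
If $\lambda$ is slightly larger than $1$, the right side is at most $C\lambda^{(1-c)n}$ on $\sqrt nB'$. Hence $\sum_{k\ge n-1}k|\psi_k(z)|=O(e^{-cn})$ there. The choice $\lambda=1/2$, together with $|\psi_k|\le1$, gives $\|\psi_k\|_{L^1(\R)}\le C\sqrt{k+1}$.

Using eq.~\eqref{inv} for $\beta=4$, we see that all kernels are within $O(e^{-cn})$ of their limits on $\sqrt nB'$. The $L^1$ bound extends this to the integral of $\kappa_{1,n}$ in one real variable. The twice integrated entry vanishes on the diagonal and has the once integrated one as its derivative, so it obeys the same estimate.

The limits are $K$ for $\beta=2$ and, as in \cite{BS,Kan},
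\begin{equation}\label{kap}
\kappa_1(z,w)=(z-w)K(z,\bar w),\qquad
\kappa_4(z,w)=-\sigma(z)\sigma(w)\int_0^{z-w}e^{-s^2/2}ds,
\end{equation}
where $\sigma(z)=e^{z^2/2-|z|^2/2}$ has modulus $e^{-y^2}$. Indeed $\kappa_4$ is the only antisymmetric solution of $A\kappa_4(\cdot,w)=K(\cdot,\bar w)$. Real translations change these kernels only by phases, which cancel in the Pfaffians.

For $\pm\re(z-w)\ge0$ we extend the integral in eq.~\eqref{kap} horizontally to $\pm\infty$ and obtain
\begin{equation}\label{sgn}
\kappa_4(z,w)=\mp\sqrt{\frac\pi2}\,\sigma(z)\sigma(w)+O\Big(\frac{e^{-|z-\bar w|^2/2}}{1+|z-w|}\Big).
\end{equation}
With the weights included, the first term is bounded, while the error term and $\kappa_1$ are $O(e^{-|z-\bar w|^2/4})$. The integrated entries for $\beta=1$ are Gaussians and error functions, and so are bounded. Thus the limiting processes exist, and Lemma \ref{tv} gives i), as well as ii) for $\beta=1,2$.

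For $\beta=4$ the first term of eq.~\eqref{sgn} does not decay. Drop only the error terms between different patches. The matrix then corresponds to a two-form $\sum_\mu\Theta_\mu+\sum_{\mu<\nu}c_{\mu\nu}\,\sigma_\mu\wedge\sigma_\nu$, where the two-form $\Theta_\mu$ and the one-form $\sigma_\mu$ belong to patch $\mu$. A top-degree term has even degree in each patch and contains $\sigma_\mu$ at most once, so it contains no $\sigma_\mu$. The Pfaffian therefore factorises, and Lemma \ref{tv} applies again.
\end{proof}

\subsection{Far from the real axis}

At height $y$ the kernels for $\beta=1,4$ differ from $K$ by powers of $1/y$. This is far too large for Lemma \ref{tv}, but the difference can be absorbed into a change of weight.

\begin{lemma}\label{far}
Let $\beta=1$ or $4$ and $r^{15}\le y_0=\im a\le e^{r^5}$. For every event $\cA$ determined by the points in a patch inside $D(a,r^4)$,
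\begin{equation}
\PP_\beta(\cA)=\big(1+O(1/r)\big)\PP_2(\cA)+O(e^{-r^5}).
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\lceil r^9\rceil$. On $D(a,r^5)$ put $v=y/y_0$ for $\beta=4$ and $v=y_0\omega(y)$ for $\beta=1$. Put $v=1$ elsewhere, so that $v=1+O(r^{-10})$ everywhere. Consider $m$ points with density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_jv(z_j)e^{-|z_j-a|^2}$. This density is $1+O(1/r)$ times the one with $v\equiv1$, to which Lemma \ref{loc} i) applies. It remains to compare this ensemble with $X_\beta$.

Let $P$ project onto the span $\cH$ of the orthonormal functions
\[
\varphi_k=\frac{(z-a)^k}{\sqrt{k!}}K(z,a),\quad k<m,\qquad\text{for which}\qquad
A\varphi_k=2iy_0\varphi_k+\sqrt{k+1}\,\varphi_{k+1}-\sqrt k\,\varphi_{k-1}.
\]
Put $T=PvP$ on $\cH$, $K_w=K(\cdot,w)$ and $h_w=T^{-1}PK_w$. The ensemble has kernel $\sqrt{v(z)v(w)}\,h_w(z)$, and $\|h_w\|\le2$.

Unit vectors of $\cH$ have mass $O(e^{-r^9})$ outside $D(a,r^5)$, also with the weight $|z-a|^2$. On $D(a,r^4+1)$ we have $\sum_{k\ge m-1}k|\varphi_k|^2=O(e^{-r^9})$. We write $\approx$ for equality up to $O(e^{-r^8})$, which absorbs any fixed power of $y_0$ multiplying these errors. Let $w\in D(a,r^4)$.

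For $\beta=1$, the vector $AK_w$ lies in $\cH$ up to such an error. Apply eq.~\eqref{ibp} with $\psi=K_w$ and $\varphi\in\cH$. The integral over $\R$ is $O(e^{-y_0^2/4})$, so $TPAK_w\approx2iy_0PK_w$. Hence $h_w\approx AK_w/(2iy_0)=\kappa_1(\cdot,\bar w)/(2iy_0)$.

For $\beta=4$ we have $2iy_0T\approx PAP$, and thus $Ah_w\approx2iy_0K_w$ pointwise on $D(a,r^4+1)$. The difference $\Delta=h_w-2iy_0\kappa_4(\cdot,\bar w)$ is $O(y_0)$ and satisfies $A\Delta\approx0$ there. Write $\Delta=pe^{-|z|^2/2}$. Then $|e^{-z^2/2}p|=e^{y^2}|\Delta|$ and $|(e^{-z^2/2}p)'|=e^{y^2}|A\Delta|$. Integrating from $z-i$ to $z$ gives
\[
|\Delta(z)|\le e^{1-2y}|\Delta(z-i)|+\sup_{[z-i,z]}|A\Delta|\approx0,\qquad z\in D(a,r^4).
\]

In both cases the entries $\kappa_\beta(z,w)$ with $z,w$ in the same half-plane are $O(e^{-y_0^2})$. Without them the Pfaffian in eq.~\eqref{rho} is $\det[\kappa_\beta(z_i,\bar z_j)]$, and Lemma \ref{tv} completes the proof.
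\end{proof}

\section{Results for the gap probabilities}\label{gap}

Since $X_\beta$ does not depend on $\tau$, we take $\tau=0$ in this section. We write $D=D(0,r)$.

\subsection{One disc: from $\beta=2$ to $\beta=4$}

In Appendix \ref{appA} we show that $f_j$ decreases in $j$, and that
\begin{equation}\label{fj}
f_j=\max(1-j/x,0)+O(x^{-1/3}),\qquad f_j\le Ct_j\quad\text{for }j\ge x-1 .
\end{equation}
Thus $\sum_jf_j\sim x/2$ and $\sum_jf_{2j+1}\sim x/4$. Because $\partial_x\log g_j=-f_j$, it follows that
\begin{equation}\label{der}
-\partial_r\log E^{(2)}(r)\sim r^3,\qquad-\partial_r\log E^{(4)}(r)\sim r^3/2 .
\end{equation}
The numbers $\log(g_j/g_{j-1})=-\log(1-f_j)$, $j\ge1$, decrease from $\log(1+x)$ and have sum $x$. Those with odd $j$ add up to at least half of the total, and the excess is at most half of the first term. By eq.~\eqref{prod} this gives the linear term of \cite{APS} in the form
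\begin{equation}\label{24}
e^{x/2}\ \le\ \frac{E^{(4)}(r)^2}{E^{(2)}(r)}\ \le\ e^{x/2}\sqrt{1+x}\,.
\end{equation}

The functions $e_j=\psi_j/\sqrt{g_j}$ are orthonormal on $\C\setminus D$, and
\begin{equation}\label{alpha}
ze_{j-1}=\alpha_je_j,\qquad\alpha_j^2=j+xf_{j-1}.
\end{equation}
Here $\alpha_j^2$ is the mean of $|z|^2$ under $|e_{j-1}|^2dA$ on $\C\setminus D$. So $\alpha_j>r$, and $\alpha_j$ increases with $j$ by the Cauchy--Schwarz inequality. In the basis $e_j$ the form $\Lambda_4^D$ is the antisymmetric tridiagonal matrix with entries $\alpha_j$.

\subsection{One disc: from $\beta=4$ to $\beta=1$}

Without a hole the matrices $\Lambda_1$ and $\Lambda_4$ are inverse to each other. Enough of this relation survives in the presence of a hole to reverse the sign of the linear term.

\begin{proposition}\label{P14}
We have $E^{(1)}(r)E^{(4)}(r)\le E^{(2)}(r)e^{o(x)}$. Consequently
\begin{equation}\label{12}
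E^{(1)}(r)\le E^{(2)}(r)^{1/2}e^{-x/4+o(x)} .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{loc} i) and eqs.~\eqref{forr} and \eqref{24}, we may work at finite $n\in[r^6,r^6+2)$. Let $M$ be the product of the matrices of $\Lambda_1^D$ and $\Lambda_4^D$ in the basis $e_j$. From eq.~\eqref{pf} and $\Lambda_1\Lambda_4=1$,
\begin{equation}
\det M=\Big(\frac{E_n^{(1)}(D)E_n^{(4)}(D)}{E_n^{(2)}(D)}\Big)^2,\qquad
M_{jk}=\Lambda_1^D(e_j,u_k),\qquad u_k=\alpha_{k+1}e_{k+1}-\alpha_ke_{k-1}.
\end{equation}
The terms $e_{-1}$ and $e_n$ are omitted from $u_k$. We apply Hadamard's inequality to the columns of $M$.

We first record bounds on the real line. For $s>0$ we have $(\log e_j)''\le-1$, and therefore
\begin{equation}\label{line}
e_j(r+s)\le e^{-r(1-j/x)s-s^2/2}\quad(j<x),\qquad
e_j(s)\le Cj^{-1/4}e^{-(s-\sqrt j)^2/2}\quad(j\ge x).
\end{equation}
With $\|\cdot\|_1$ the norm of $L^1(\R\setminus D)$, this gives $\|e_j\|_1\le C$ and $\sum_{j<n}\|e_j\|_1^2\le Cr^3$.

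\emph{Columns $k\ge30x$.} For $i\ge29x$ both $1-g_i$ and $\sup_D|\psi_i|^2$ are at most $e^{-30x}$, while $g_j\ge e^{-x}$ for all $j$. So we may replace $u_k$ by $A_n\psi_k$, and then $\Lambda_1^D$ by $\Lambda_1$, at a cost of $O(e^{-2x})$ per entry. The only term needing comment is the part of the double integral with $s\in D$. There the inner integral $\int_\R\sgn(s'-s)A_n\psi_k(s')\,ds'$ equals $2\psi_k(s)$ if $k<n-1$. If $k=n-1$, the function $A_n\psi_k$ is even and the inner integral equals $-2\int_0^sA_n\psi_k$. Both are negligible. Since $\Lambda_1(e_j,A_n\psi_k)=\delta_{jk}/\sqrt{g_k}$, these columns have norm $1+O(e^{-x})$.

\emph{Columns $1\le k<30x$, the area integral.} By eq.~\eqref{alpha},
\[
u_k=2iy\,e_k+q_k,\qquad q_k=(|z|^2-\alpha_k^2)\frac{e_k}z,\qquad
\int_{\C\setminus D}|q_k|^2dA=\alpha_{k+1}^2-\alpha_k^2\le1 .
\]
The function $|q_k|$ is radial, and the mean of $\omega^2$ over a centred circle of radius at least $r$ is $O(1/r)$. Bessel's inequality and $|y\omega|\le1$ show that the area integral contributes a vector of norm at most $1+Cr^{-1/2}$.

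\emph{Columns $1\le k<30x$, the double integral.} It contributes a vector $V_k$ with
\begin{equation}\label{Vk}
\|V_k\|\le Cr^{3/2}\|u_k\|_1\le Cr^{5/2}.
\end{equation}
Let $\delta=r^{-1/10}$. We use this crude bound for $|k-x|\le\delta x$. The column $k=0$ likewise has norm at most $r^C$.

If $k<(1-\delta)x$, the density $s^{k-1}e^{-s}$ on $s>x$ has logarithmic derivative at most $-\delta$, so $0<\alpha_k^2-x\le1/\delta$. On the real line $u_k=q_k$, and eq.~\eqref{line} gives
\[
\|u_k\|_1\le2\int_0^\infty\Big(2s+\frac1{\delta r}\Big)e^{-\delta rs}ds=\frac6{\delta^2r^2}.
\]
Hence $\|V_k\|\le Cr^{-3/10}$ by eq.~\eqref{Vk}.

If $k>(1+\delta)x$, then $xf_{k-1}$ and $e_k(\pm r)$ are $O(e^{-r})$ by eq.~\eqref{fj}. On the real line $u_k=-e_k'-xf_{k-1}e_k/s$, so the inner integral is $2e_k(s)+O(e^{-r})$. Also $\sum_je_j(s)^2\le C+xe^{-(|s|-r)^2}$ for $|s|>r$, by eq.~\eqref{line} for $j<x$ and by $|e_j|\le C|\psi_j|$ for $j\ge x$. Since $\sqrt k-r\ge c\delta r$,
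\[
\|V_k\|\le C\int_{\R\setminus D}|e_k(s)|\Big(\sum_je_j(s)^2\Big)^{1/2}ds+O(r^{3/2}e^{-r})\le Cr^{-1/2}.
\]

Altogether $\log\det M\le Cxr^{-3/10}+C\delta x\log r=o(x)$. Eq.~\eqref{12} then follows from eq.~\eqref{24}.
\end{proof}

\subsection{Two discs}

The next estimate has two uses. It excludes a disc whose mirror image is displaced from it, and it shows that distinct holes are not found close together.

\begin{proposition}\label{two}
Let $\Omega=D(a,r)\cup D(a',r)$ with $|a-a'|\ge r^{-2/3}$. Then
\begin{equation}
E^{(2)}(\Omega)\le E^{(2)}(r)\,e^{-cr^{7/3}}.
\end{equation}
If moreover $\Omega$ is symmetric and $|a|,|a'|\le r^{16}$, then
\begin{equation}
E^{(\beta)}(\Omega)\le E^{(2)}(r)^{1/2}e^{-cr^{7/3}},\qquad\beta=1,4 .
\end{equation}
\end{proposition}

\begin{proof}
The first bound is proved in Appendix \ref{appB}. For the second take $n\in[r^{34},r^{34}+2)$. Let $\Omega^-$ and $\Omega^+$ be the corresponding unions of discs of radius $r-r^{-3}$ and $r+1$. By Lemma \ref{loc} i), eq.~\eqref{B} for $\Omega^-$, and eq.~\eqref{der}, it suffices to show
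\begin{equation}\label{cmp}
E_n^{(\beta)}(\Omega)^2\le e^{Cx\log r}E_n^{(2)}(\Omega^-).
\end{equation}
Let $T^\pm$ be the Gram matrices of $\psi_0,\dots,\psi_{n-1}$ on $\Omega^\pm$, which are real. Put $G=1-T^-$ and $\tilde\Lambda=G^{-1/2}\Lambda_\beta^\Omega G^{-1/2}$. By eq.~\eqref{pf},
\[
\frac{E_n^{(\beta)}(\Omega)^2}{E_n^{(2)}(\Omega^-)}=\det(1+Z),\qquad Z=\Lambda_\beta^{-1}(\tilde\Lambda-\Lambda_\beta).
\]

We claim that $\|Z\|\le r^C$. For $\Lambda_\beta^{\pm1}$ such a bound follows from eq.~\eqref{inv}. For $\varphi$ in the span of $\psi_0,\dots,\psi_{n-1}$ and $\epsilon\le1$ we have
\begin{equation}\label{sub}
\int_{\C\setminus\Omega^-}|z\varphi|^2dA\le2n\int_{\C\setminus\Omega^-}|\varphi|^2dA,\qquad
|\varphi(w)|^2\le\frac C{\epsilon^2}\int_{D(w,\epsilon)}|\varphi|^2dA .
\end{equation}
The first inequality is trivial on $|z|<\sqrt n$. On $|z|>\sqrt n$ it follows from the orthogonality of the monomials and eq.~\eqref{alpha} at radius $\sqrt n$. The second is the mean value inequality in Fock space. Take $\epsilon=r^{-3}$ and use the Cauchy--Schwarz inequality with the weight $1+s^2$. This bounds $\int_{\R\setminus\Omega}|\varphi|$ by $r^C\|\varphi\|_{L^2(\C\setminus\Omega^-)}=r^C\|G^{1/2}\varphi\|$. Hence $\|\tilde\Lambda\|\le r^C$ for both values of $\beta$, which proves the claim.

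Let $V$ be spanned by the eigenvectors of $T^+$ and of $T^-$ with eigenvalues above $e^{-x}$. Both matrices are dominated by the sum of the Gram matrices of two discs of radius $r+1$. On the full Fock space each of these has the eigenvalues $1-g_j$, taken at that radius, and they are below $e^{-x}/2$ for $j\ge10x$. Thus $\dim V\le Cx$.

A unit vector $\varphi\perp V$ has $\|G^{-1/2}\varphi-\varphi\|\le Ce^{-x}$, and $|\varphi|\le Ce^{-x/2}$ on $\Omega$ by eq.~\eqref{sub}. Every term of $\Lambda_\beta^\Omega-\Lambda_\beta$ has a variable in $\Omega$. So the compression of $\tilde\Lambda-\Lambda_\beta$ to $V^\perp$ has norm at most $r^Ce^{-x/2}$. It follows that all but $2\dim V$ of the singular values $s_j$ of $Z$ are at most $r^Ce^{-x/2}$. Weyl's inequality $|\det(1+Z)|\le\prod_j(1+s_j)$ gives eq.~\eqref{cmp}.
\end{proof}

\subsection{Discs with a variable centre}

Let $J_k$ be the density, with respect to $dA$, for $X_\beta$ to have points at $z_1,\dots,z_k$ and no other point in $D$. For $\beta=4$ we count only points in the upper half-plane. Then
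\begin{align}
J_k&=E^{(2)}(r)\det[K^D(z_i,z_j)],& K^D(z,w)&=\sum_je_j(z)\overline{e_j(w)},\\
J_k&=E^{(4)}(r)\prod_j2iy_j\,\Pf[\kappa^D(\zeta_i,\zeta_j)],&
\kappa^D(z,w)&=\sum_{l\le k}b_{lk}\big(e_{2l}(z)e_{2k+1}(w)-e_{2k+1}(z)e_{2l}(w)\big),\label{J4}
\end{align}
for $\beta=2$ and $4$ respectively. Here $b_{lk}\le1/r$ is given by eqs.~\eqref{inv} and \eqref{alpha}. At finite $n$ and outside $D$, these are the usual correlation functions for the weight restricted to $\C\setminus D$. They remain valid inside $D$, because both sides are Gaussians times polynomials in $z_j,\bar z_j$. They pass to the limit by the series used in Lemma \ref{tv}.

For a compact set $I$, let $\cA(I,r)$ be the event that $D(a,r)$ is empty for some $a\in I$. We call such a centre $a$ admissible.

\begin{proposition}\label{cell}
Let $I$ be a real interval of fixed length $|I|\in(0,1]$ for $\beta=4$, or a rectangle with fixed sides in $(0,1]$ and area $|I|$ for $\beta=2$. Then
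\begin{equation}
\PP_4(\cA(I,r))\sim\frac{|I|}{2\pi}r^3E^{(4)}(r),\qquad
\PP_2(\cA(I,r))\sim\frac{|I|}{4\pi}r^6E^{(2)}(r).
\end{equation}
\end{proposition}

\begin{proof}
For $\beta=4$, eq.~\eqref{J4} gives
\[
\frac{J_1(re^{i\theta})}{E^{(4)}(r)}=2\sum_{k\ge0}f_{2k+1}\sum_{d=0}^kp_{kd}\big(\cos2d\theta-\cos(2d+2)\theta\big),\qquad
p_{kd}=\prod_{i=k-d+1}^k\frac{\alpha_{2i}^2}x .
\]
The constant Fourier coefficient is $2\sum_kf_{2k+1}\sim x/2$. For fixed $d$ and $2d\le2k\le x$, eqs.~\eqref{fj} and \eqref{alpha} give $p_{kd}=1+O(x^{-1/3})$. The remaining $k$ contribute $O(1)$. So every other fixed Fourier coefficient is $o(x)$. As $J_1\ge0$, the measure $J_1d\theta/(\frac x2E^{(4)}(r))$ converges weakly to $d\theta$ on $[0,\pi]$.

Suppose that $I$ contains an admissible centre but its left end point is not admissible. Then the first admissible $a\in I$ has an eigenvalue at $a+re^{i\theta}$ with $\pi/2<\theta<\pi$. Conversely, if $a$ is admissible and has such an eigenvalue with $\cos\theta<-1/r$, that eigenvalue excludes all centres in $[a-1,a)$. Then $a$ is the first admissible centre in $I$, and almost surely there is at most one such pair $(a,\theta)$. The map $(a,\theta)\mapsto a+re^{i\theta}$ has Jacobian $r|\cos\theta|$. Counting pairs in both directions gives
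\[
\PP_4(\cA(I,r))=O(E^{(4)}(r))+(1+o(1))\frac{|I|}\pi\int_{\pi/2}^\pi J_1(re^{i\theta})\,r|\cos\theta|\,d\theta ,
\]
which is the first claim.

For $\beta=2$ the same count gives $\PP_2(\cA(\partial I,r))=O(r^3E^{(2)}(r))$. Outside this event, a leftmost admissible $a\in I$ is interior to $I$. Almost surely no circle of radius $r$ carries three points or an antipodal pair. So the circle around $a$ carries exactly two points, at angles $\pi-\theta_1$ and $\pi+\theta_2$ with $\theta_i\ge0$ and $\theta_1+\theta_2<\pi$. In every other case there would be admissible centres further to the left.

Conversely, suppose that $\theta_1$, $\theta_2$ and $\pi-\theta_1-\theta_2$ exceed a fixed $\eta>0$. Every unit vector with non-positive real part then has scalar product at least $c(\eta)>0$ with one of the two directions. For large $r$ this makes $a$ the unique leftmost admissible centre in $I$.

The Jacobian is now $r^2\sin(\theta_1+\theta_2)$. On the circle $J_2/E^{(2)}(r)=(\sum_jf_j)^2-|K^D|^2$, and the angular mean of $|K^D|^2$ is $\sum_jf_j^2=O(x)$. The integral of $\sin(\theta_1+\theta_2)$ over the allowed angles is $\pi$. Letting $\eta\to0$ we obtain $\PP_2(\cA(I,r))\sim|I|E^{(2)}(r)(x/2)^2r^2/\pi$.
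\end{proof}

Finally, we show that the two spots where the circle meets the axis are usually free of eigenvalues for $\beta=4$. Let
\begin{equation}
W=\big\{z:\ 0<y\le r^{-2/3},\ \big||z|-r\big|\le10r^{-7/3}\big\}.
\end{equation}

\begin{lemma}\label{W}
The probability that $X_4$ has a point in $W$, and no point in $D$ outside $W$ and its mirror image, is $o(E^{(4)}(r))$.
\end{lemma}

\begin{proof}
The probability is at most $\sum_{k\ge1}\frac1{k!}\int_{W^k}J_k$. On $W$ we have $|e_j|^2\le Cf_j(1+1/x)^{2j}$. Hence $\sum_j|e_j|\le Cx$ by eq.~\eqref{fj}, and $|\kappa^D|\le Cr^3$. Hadamard's inequality in eq.~\eqref{J4} gives $J_k\le E^{(4)}(r)(Cr^{7/3})^kk^{k/2}$. The area of $W$ is $O(r^{-3})$, so the sum is $O(r^{-2/3})E^{(4)}(r)$.
\end{proof}

\section{Calculation of the largest hole}\label{hole}

Let $r=r_n^*$ for $\beta=4$ and $r=r_n$ for $\beta=1,2$. By eqs.~\eqref{forr} and \eqref{24} we have $r^4\sim4\log n$ in both cases. The additive errors in Lemmas \ref{loc} and \ref{far} are therefore smaller than every power of $1/n$, and we omit them.

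We will repeatedly pass to a grid. If $D(a,s)$ is empty, so is the disc of radius $s-r^{-3}$ around the nearest point of $r^{-3}(\mathbb Z+i\mathbb Z)$. By eq.~\eqref{der}, a change of radius by $O(r^{-3})$ alters $E^{(2)}$ and $E^{(4)}$ only by bounded factors.

\subsection{The Poisson limit}\label{poi}

For the moment we allow only real centres if $\beta=4$, and only centres of height at least $2r^{15}$ if $\beta=1,2$. Cut $B_0$, respectively $B_+$, into finitely many convex pieces of relative sizes $q_\nu$, and choose real numbers $u_\nu$. To centres $a$ with $a/\sqrt n$ in piece $\nu$ assign the radius $r+2u_\nu/r^3$ if $\beta=4$, and $r+u_\nu/r^3$ otherwise. We claim that
\begin{equation}\label{void}
\PP(\text{none of these discs is empty})\longrightarrow e^{-\lambda},\qquad\lambda=\sum_\nu q_\nu e^{-u_\nu}.
\end{equation}

Cover the centres by $N$ unit intervals or unit squares. By Proposition \ref{cell}, Lemma \ref{far} and eqs.~\eqref{scales} and \eqref{der}, a cell in piece $\nu$ contains an admissible centre with probability $(1+o(1))e^{-u_\nu}/N$. We discard the $o(N)$ cells that meet a boundary, and shrink the side of the others to $1-\eta$. The discarded centres contribute a probability $O(\eta)+o(1)$. The events $\cA_i$ for the shrunken cells satisfy $\sum_i\PP(\cA_i)\to\lambda_\eta=\lambda+O(\eta)$.

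Call two distinct cells linked if their distance is at most $r^3$. This distance is at least $\eta$. Passing to the grid, Proposition \ref{two} gives
\begin{equation}\label{link}
\PP(\cA_i\cap\cA_j)\le N^{-1}e^{-cr^{7/3}}\qquad\text{for linked cells}.
\end{equation}
For $\beta=4$ we have used translation invariance and $E^{(2)}(r)^{1/2}\le E^{(4)}(r)$. For $\beta=1$ we have first applied Lemma \ref{far}.

The $k$-th factorial moment of the number of events that occur is a sum over $k$-tuples of distinct cells. Split each tuple into its linked components. By Lemma \ref{loc} ii) the probability factorises over them. By eq.~\eqref{link}, components with at least two cells have total weight at most $r^{Ck}e^{-cr^{7/3}}\to0$. The tuples without links form a fraction $1-o(1)$ of all tuples, and they contribute $\lambda_\eta^k+o(1)$. Thus the number of events is asymptotically Poisson with mean $\lambda_\eta$. Letting $\eta\to0$ proves eq.~\eqref{void}.

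Eq.~\eqref{void} says that the rescaled maxima over the pieces converge to independent variables with distribution functions $\exp(-q_\nu e^{-u})$. The largest of these is a standard Gumbel variable. It comes from piece $\nu$ with probability $q_\nu$, independently of its value. This proves both limit laws for the restricted sets of centres. It remains to exclude the other centres. Since the restricted maximum is $r+O(r^{-3})$ in probability, we need only consider radii at least $r-Tr^{-3}$, with $T$ fixed.

\subsection{The other centres for $\beta=4$}

Here $\sqrt nE^{(4)}(r)$ is of order $r^{-3}$. Let $a=\xi+iy$ be the centre of an empty disc, with $y>0$.

\emph{i) Heights $y\ge2r^{15}$.} There are $O(nr^6)$ grid points. By Lemma \ref{far} and eq.~\eqref{24}, the probability is at most
\[
Cnr^6E^{(2)}(r)\le Cnr^6E^{(4)}(r)^2e^{-x/2}\le Ce^{-x/2}.
\]
This is the step at which the linear term decides the competition.

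\emph{ii) Heights $r^{-2/3}\le y\le2r^{15}$.} The mirror image of the disc is empty as well. There are at most $\sqrt n\,r^C$ grid points, so Proposition \ref{two} bounds the probability by $r^Ce^{-cr^{7/3}}$.

\emph{iii) Heights $0<y<r^{-2/3}$.} Such discs need not be rare, so we use that $a$ is a maximiser. Every eigenvalue $z$ in the upper half-plane satisfies
\begin{equation}\label{geo}
|z-\xi|^2\ge R_n^2+2y\im z-y^2,
\end{equation}
with equality for those nearest to $a$. In particular, the disc around $\xi\in\sqrt nB_0$ with squared radius $R_n^2-y^2$ is empty. By Section \ref{poi} we may assume that its radius is at most $r+r^{-7/3}$. Then $R_n\le r+2r^{-7/3}$.

The eigenvalues nearest to $a$ lie in the upper half-plane, since otherwise their conjugates would be nearer. One of them has $\im z\le y$. If not, moving $a$ downwards would enlarge the disc, and this motion stays in $\sqrt nB_+$ because $B$ is convex and symmetric. For this eigenvalue $\big||z-\xi|^2-R_n^2\big|\le y^2$. By eq.~\eqref{geo}, the same two inequalities hold for every eigenvalue in the upper half of $D(\xi,R_n)$.

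Hence the event of Lemma \ref{W} occurs around the grid point nearest to $\xi$, with radius $r-(T+1)r^{-3}$. There are $O(\sqrt n\,r^3)$ real grid points, so the probability is $o(\sqrt n\,r^3E^{(4)}(r))=o(1)$.

This completes the proof of Theorem \ref{T4}.\hfill$\square$

\subsection{The other centres for $\beta=1$ and $2$}

For $\beta=2$ the strip $y\le2r^{15}$ meets only $o(n)$ unit squares of the window, and it is negligible by Proposition \ref{cell}.

For $\beta=1$ we note that $\sqrt nE^{(2)}(r)^{1/2}$ is of order $r^{-3}$. The heights between $r^{-2/3}$ and $2r^{15}$ are excluded by Proposition \ref{two}, exactly as in case ii) above. For real centres let $0<\varepsilon<1$. By eq.~\eqref{der}, lowering the squared radius from $x$ to $x-1+\varepsilon$ multiplies $E^{(2)}$ by $e^{(1-\varepsilon)x/2+o(x)}$. Eq.~\eqref{12} then bounds the probability of an empty disc of that size, with centre in $\sqrt nB_0$, by
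\[
C\sqrt n\,r^3E^{(2)}(r)^{1/2}e^{(1-\varepsilon)x/4-x/4+o(x)}=e^{-\varepsilon x/4+o(x)}\longrightarrow0 .
\]
This is part i) of Theorem \ref{T1}. An empty disc of radius at least $r-Tr^{-3}$ at a height below $r^{-2/3}$ yields, as in eq.~\eqref{geo}, an empty disc with real centre and squared radius at least $x-o(1)$. Part i) excludes this, and part ii) follows.\hfill$\square$

\subsection{Comparing the three ensembles}

Insert eqs.~\eqref{forr} and \eqref{24} into eq.~\eqref{scales} and complete the square. With $b=2$ for $x=r_n^2$ and $b=3$ for $x=(r_n^*)^2$, we find
\[
(x+\log x+\log2\pi-b)^2=4\log n+O(\sqrt x).
\]
Hence $x=2\sqrt{\log n}-\frac12\log\log n-\log4\pi+b+o(1)$. By the two theorems $R_n^2-x\to0$ in probability, which proves Corollary \ref{cor}.\hfill$\square$

\section{Conclusions}\label{conc}

For fixed $\tau\in[0,1)$ and even $n$, we have found the joint limit law of the position and the radius of the largest bulk hole in the quaternion real and real Ginibre ensembles. The real axis attracts this hole for $\beta=4$ and repels it for $\beta=1$. The effect is invisible in the two leading orders of the gap probability. It comes from the linear terms in eqs.~\eqref{24} and \eqref{12}, and for $\beta=4$ it enlarges the hole by the area of one eigenvalue.

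Several questions remain. For $\beta=1$ we have not treated odd $n$, and Theorem \ref{T1} i) is only an upper bound, which we expect to be sharp. We have not considered holes that touch the edge of the spectrum, or the limit of weak non-Hermiticity. The chiral $\beta=4$ ensemble of \cite{APS} has two mirror lines, and we expect its largest bulk hole to be centred on the real or the imaginary axis. A proof would require a version of Section \ref{corr} for the Bessel-$K$ weight.

\appendix

\section{Bounds for incomplete exponentials}\label{appA}

We prove eq.~\eqref{fj}. As in \cite{APS},
\[
\frac1{f_j}=1+\frac jx+\frac{j(j-1)}{x^2}+\dots+\frac{j!}{x^j}.
\]
This increases with $j$, and comparison with a geometric series gives $f_j\ge1-j/x$.

Let $L=\lceil x^{2/3}\rceil$. For $j<L$ the bound $f_j\le1$ suffices. For $L\le j<x$ put $q=(j-L)/x$. Then $1/f_j\ge(1-q^L)/(1-q)$ and $q^L\le e^{-x^{1/3}}$, so $f_j\le1-j/x+O(x^{-1/3})$. For $j\ge x-1$ the central limit theorem for the Poisson law gives $g_j\ge c$. Hence $f_j\le Ct_j\le Cx^{-1/2}$.

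\section{An upper bound for two discs at $\beta=2$}\label{appB}

By invariance we may take $\Omega=D(-d,r)\cup D(d,r)$ with $d>0$. We show that
\begin{equation}\label{B}
E^{(2)}(\Omega)\le E^{(2)}(r)\exp\big[-cr^3\min(d,r)+Cx\log x\big].
\end{equation}
This contains the first part of Proposition \ref{two}.

If $d>r/400$, the second disc contains a disc of radius $r/400$ that is disjoint from the first. Fischer's inequality for the Fredholm determinant gives $E^{(2)}(\Omega)\le E^{(2)}(r)E^{(2)}(r/400)$, and eq.~\eqref{forr} applies.

Now let $d\le r/400$ and $m=\lfloor x\rfloor$. By Fischer's inequality, $E^{(2)}(\Omega)$ is at most the Gram determinant of $\psi_0,\dots,\psi_{m-1}$ on $\C\setminus\Omega$, with $\tau=0$. This determinant does not change when each $z^k$ is replaced by a monic polynomial $p_k$ of degree $k$. Hadamard's inequality gives
\begin{equation}\label{had}
E^{(2)}(\Omega)\le\prod_{k<m}\frac1{k!}\int_{\C\setminus\Omega}|p_k|^2e^{-|z|^2}dA .
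\end{equation}
Put $u=|z|^2$ and $v=u-x+d^2$. Then $\C\setminus\Omega=\{v\ge2d|\xi|\}$, and by the concavity of the logarithm
\[
\frac{u^ke^{-u}}{k!}\le t_k\,e^{d^2-(1-k/x)v}.
\]
With $p_k=z^k$, the $k$-th factor in eq.~\eqref{had} is thus at most $xt_ke^{d^2}$.

For $x/4\le k\le x/2$ we choose instead $p_k=z^k(1+s/z^2)^l$, with $l=\lfloor x/8\rfloor$ and $s=rd/2$. Then
\[
\log|1+s/z^2|^{2l}\le\frac{4ls\xi^2}{u^2}-\frac{2ls}u+\frac{ls^2}{u^2}.
\]
On $\C\setminus\Omega$ we have $u\ge0.99x$. So the first term is at most $d|\xi|/2\le v/4$, and the last is at most $d^2$. Considering $u\le2x$ and $u>2x$ separately gives $2ls/u+v/8\ge rd/20$. The integrand, divided by $k!$, is therefore at most $t_k\exp(2d^2-rd/20-v/8)$.

There are at least $x/5$ such values of $k$. Since $2xd^2\le r^3d/200$, we obtain
\[
E^{(2)}(\Omega)\le\exp\Big[Cx\log x-\frac{r^3d}{200}\Big]\prod_{k<m}t_k .
\]
Finally $t_k\le g_k$, and $\prod_{k\ge m}g_k\ge e^{-Cx}$ because $g_k\ge c$ there and $\sum_k(1-g_k)=x$. This proves eq.~\eqref{B}.

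\end{document}
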